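# The Optimal Fooling Rate of Low-dimensional Adversarial Perturbations for Compact Decision-regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how vulnerable a classifier with a compact decision-region must be to an attacker confined to a $k$-dimensional subspace of $\mathbb R^d$. Let $R$ be the radius of the ball with the same volume as the region. For uniform data, Dohmatob, Guo and Goibert (2022) showed that one direction and a budget of order $R/\sqrt d$ suffice to fool most inputs. We prove that, for every $k$ and every budget, the average fooling rate of a random subspace is at least its fooling rate on the ball, minus $2/(d+2)$. Thus the worst-case budget is of order $R/\sqrt{kd}$, and we identify the sharp constant. If the budget is enlarged by a constant factor, however close to one, the error and the proportion of exceptional subspaces both become exponentially small in $kd$. No smoothness or convexity is assumed. We also prove an asymptotically sharp bound for data with an arbitrary density, which addresses a conjecture of the same authors.

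## 1 Introduction

Small changes to an input can change the prediction of an accurate classifier (Szegedy et al., 2014). Black-box attacks often find such changes after exploring only a small fraction of the available directions (Guo et al., 2019). Dohmatob, Guo and Goibert (2022), henceforth DGG, developed a theory of these *low-dimensional adversarial perturbations* (LDAPs).

One of their main theorems needs no regularity of the classifier. Suppose the positive decision-region is compact, has the volume of a ball of radius $R$, and carries the uniform distribution. They show that some line then achieves a fooling rate of roughly $1-e^{-d\varepsilon^2/(32R^2)}$ with budget $\varepsilon$. This leaves open what the attacker gains from $k>1$ dimensions, what the optimal rate is, and what happens for non-uniform data. We answer these three questions.

### 1.1 Main contributions

**– Uniform data.** Let $F_{d,k}(s)$ be the fooling rate of a $k$-dimensional subspace on the unit-ball with budget $s$. For every compact region and a uniformly random $k$-dimensional subspace $V$, Theorem 4.2 gives
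$$
\mathbb E_V[\mathrm{FR}(V;\varepsilon)]\ \ge\ F_{d,k}(\varepsilon/R)-\frac{2}{d+2}\qquad\text{for all }\varepsilon\ge0 .
$$
On the ball, no subspace does better than $F_{d,k}(\varepsilon/R)$. The worst-case fooling rate is therefore determined to within $2/(d+2)$. At $\varepsilon=tR/\sqrt{kd}$ it tends to $1-e^{-t}$ as $k\to\infty$. This saves a factor of order $\sqrt k$ in the budget of DGG.

**– Non-uniform data.** For an arbitrary density, Theorem 5.1 shows that the hardest case is essentially the ball with the symmetrically rearranged density. This yields a sharp threshold for densities bounded from above. DGG conjectured that a density bounded from below would suffice. We show that such a bound does not give a fooling rate close to one.

### 1.2 Literature overview

The closest result is the theorem on compact regions in Section 6 of the arXiv version of DGG. It treats $k=1$, using the Riesz–Sobolev inequality. At the other extreme, $k=d$, vulnerability follows from isoperimetry (Fawzi et al., 2018; Shafahi et al., 2019). Theorem 4.2 covers the whole range between them.

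Earlier bounds for intermediate $k$ restrict the decision-boundary. Fawzi et al. (2016) show that a random subspace costs a factor $\sqrt{d/k}$ when the curvature is small. Godfrey et al. (2023) study such scalings for $\ell_p$ attacks, through experiments and linear models. The other theorems of DGG assume Lipschitz or nearly constant gradients. Our hypothesis concerns volume, so our results complement these bounds.

On the geometric side, Dann, Paouris and Pivovarov (2016) bound high moments of the volumes of random slices, and bound marginal densities up to exponential factors. Karasev, Petrunin and Plakhov (2026) prove that balls minimize the mean shadow among sets of given volume. We need a sharp comparison for the *distribution* of the slice through a typical point.

Our method comes from the transport proofs of the isoperimetric and Brunn–Minkowski inequalities, due to Knothe, Gromov and McCann (see Villani, 2003). We restrict a single transport map to all slices, and control the restricted Jacobians with an identity of Furstenberg and Tzkoni (1971). For non-uniform data we extend the rearrangement idea of DGG, using an inequality of Christ (1984) and a smoothed classifier in the spirit of Cohen et al. (2019).

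## 2 Preliminaries

**Notations.** We write $t_+=\max(t,0)$, $\|\cdot\|$ for the Euclidean norm, $B_d$ for the closed unit-ball, and $\omega_d$ for its volume. For a subspace $V$, the orthogonal projection onto $V$ is $\Pi_V$, and $B_V=V\cap B_d$. For a symmetric matrix $H$, we set $\det_V H=\det(Q^\top HQ)$, where the columns of $Q$ are an orthonormal basis of $V$. The *volume radius* of a set $E$ in an $m$-dimensional space is $(\mathrm{vol}_m(E)/\omega_m)^{1/m}$.

Throughout, $1\le k\le d$ and $U$ is uniform on $B_d$. The random variable $a$ is the length of the projection of a uniform unit vector of $\mathbb R^d$ onto a fixed $k$-dimensional subspace. Random subspaces are independent of the data.

### 2.1 Decision-regions and fooling rates

Let $K\subset\mathbb R^d$ be the positive decision-region of a classifier ($C'$ in the notation of DGG). We assume that $K$ is compact, with volume radius $R>0$. Let $X$ be a data point conditioned to lie in $K$.

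**Definition 2.1 (Fooling rate; DGG).** For a subspace $V$ and a budget $\varepsilon\ge0$,
$$
\mathrm{FR}(V;\varepsilon):=\mathbb P_X(X+\varepsilon B_V\not\subseteq K).
$$

The subspace is shared by all inputs, while the perturbation within it may depend on the input. For $k=1$, the attacker chooses its sign and length.

## 3 Summary of the approach

**High-level overview.** An attacker working in $V$ only sees the slice $K\cap(X+V)$. When this slice has small volume, most of its points are close to its boundary. So we must show that the slices of $K$ are typically no larger than those of the ball.

To do so, we transport $K$ onto the ball by the gradient of a convex function. The restriction of this function to a slice is still convex. Unless its Hessian determinant is small, it cannot send a large slice into a small set.

### 3.1 Volumetrically viable subspaces

Let $X$ be uniform on $K$. Fix a convex function $\psi:\mathbb R^d\to\mathbb R$ such that $\nabla\psi(X)$ is uniform on $RB_d$. Its Hessian $H(x)$ exists and has determinant one at almost every $x\in K$ (Fact A.1).

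The following notion plays the role that adversarial viability plays in the smooth theory of DGG.

**Definition 3.1.** For $\alpha>0$, the *defect* of a $k$-dimensional subspace $V$ is
$$
\delta_\alpha(V):=\mathbb E_X\big(1-\alpha^{-k}\det\nolimits_V H(X)\big)_+ .
$$
A possibly random subspace $V$ is *volumetrically $(\alpha,\delta)$-viable* if $\mathbb E_V\,\delta_\alpha(V)\le\delta$.

**Examples.** The whole space is $(1,0)$-viable. If $K$ is an ellipsoid with semi-axes $\ell_1\le\dots\le\ell_d$, then $H=\mathrm{diag}(R/\ell_i)$. The span of the $k$ shortest axes is then $(R(\ell_1\cdots\ell_k)^{-1/k},0)$-viable. The main example requires no knowledge of $K$.

**Lemma 3.2 (Random subspaces).** *For every $\alpha>0$, a uniformly random $k$-dimensional subspace is volumetrically $\big(\alpha,\frac{2}{d+2}\alpha^{kd/2}\big)$-viable.*

All proofs are in the appendix.

## 4 Results for uniform data

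### 4.1 Warm-up: The ball

The largest squared norm on $x+sB_V$ is $\|x\|^2+2s\|\Pi_Vx\|+s^2$. Hence every $k$-dimensional subspace has the same fooling rate on $B_d$, namely
$$
F_{d,k}(s):=\mathbb P\big(\|U\|^2+2sa\|U\|+s^2>1\big),\tag{1}
$$
where $a$ and $U$ are independent.

**Proposition 4.1.** *For all $s\ge0$,*
$$
1-F_{d,k}(s)\le\min\Big\{\exp\Big(-sk\sqrt{\tfrac{d+2}{k+2}}\Big),\ (1-s^2)_+^{d/2}\Big\}.\tag{2}
$$
*For fixed $t\ge0$, as $d\to\infty$,*
$$
F_{d,k}\Big(\frac t{\sqrt{kd}}\Big)\longrightarrow
\begin{cases}
1-\mathbb E\exp\big(-t\chi_k/\sqrt k-t^2/(2k)\big),&\text{if $k$ is fixed},\\
1-e^{-t},&\text{if }k\to\infty,
\end{cases}\tag{3}
$$
*where $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$.*

For $k=1$ the limit equals $2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function.

### 4.2 Main result

**Theorem 4.2 (Subspace attacks for compact decision-regions).** *Let $X$ be uniform on a compact set $K\subset\mathbb R^d$ of volume radius $R>0$, and let $\alpha>0$.*

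*(A) Every $k$-dimensional subspace $V$ satisfies*
$$
\mathrm{FR}(V;\varepsilon)\ge F_{d,k}(\alpha\varepsilon/R)-\delta_\alpha(V)\qquad\text{for all }\varepsilon\ge0 .
$$

*(B) If $V$ is uniformly random, then*
$$
\mathbb E_V[\mathrm{FR}(V;\varepsilon)]\ge F_{d,k}(\alpha\varepsilon/R)-\frac{2\,\alpha^{kd/2}}{d+2}\qquad\text{for all }\varepsilon\ge0 .
$$

*(C) Let $\eta\in(0,1)$. With probability at least $1-e^{-\eta kd/4}$, a uniformly random $V$ satisfies*
$$
\mathrm{FR}(V;\varepsilon)\ge F_{d,k}\big((1-\eta)\varepsilon/R\big)-e^{-\eta kd/4}\qquad\text{simultaneously for all }\varepsilon\ge0 .
$$

**Some consequences.** Among sets of a given volume, the centered ball has the smallest second moment, so $\mathbb E\|X\|^2\ge dR^2/(d+2)$. Thus perturbations of order $\sqrt{kd}$ times smaller than the root-mean-square norm of the data fool most inputs.

In high dimension, the bound of DGG certifies a fooling rate of $95\%$ at $\varepsilon\approx7.4R/\sqrt d$. Theorem 4.2 certifies it at $1.96R/\sqrt d$ for $k=1$, and at $3R/\sqrt{kd}$ for large $k$. For $d=150528$ and $k=1665$, the ImageNet dimensions discussed by DGG, inequality (2) reduces the certified budget from about $R/53$ to $R/5200$.

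For $k=d$ and $\alpha=1$, part (A) is the sharp isoperimetric bound $\mathrm{FR}\ge1-(1-\varepsilon/R)_+^d$.

**Remark (Other threat models).** The proof only uses the volume of $\varepsilon B_V$. The theorem remains true for any compact set of allowed perturbations in $V$ that contains $0$ and has volume radius $\varepsilon$.

### 4.3 A matching upper-bound

Part (B) with $\alpha=1$, together with the example $K=RB_d$, gives the following.

**Corollary 4.3 (Worst-case fooling rate).** *For all $d$, $k$ and $\varepsilon$,*
$$
F_{d,k}(\varepsilon/R)-\frac2{d+2}\ \le\ \inf_K\mathbb E_V[\mathrm{FR}(V;\varepsilon)]\ \le\ \inf_K\sup_{\dim V=k}\mathrm{FR}(V;\varepsilon)\ \le\ F_{d,k}(\varepsilon/R),
$$
*where $K$ ranges over compact sets of volume radius $R$.*

In the worst case, therefore, adapting the subspace to the classifier gains at most $2/(d+2)$ over choosing it at random. Some additive error in part (B) is unavoidable.

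**Proposition 4.4.** *There is an absolute constant $c>0$ such that, for all $k<d$ and $\varepsilon\ge R$, some ellipsoid of volume radius $R$ satisfies $\mathbb E_V[\mathrm{FR}(V;\varepsilon)]\le1-(cR/\varepsilon)^{kd}$.*

Take $\alpha=R/\varepsilon$ and note that $F_{d,k}(1)=1$. The error in part (B) then cannot be smaller than $(c\alpha)^{kd}$. For small $\alpha$, its exponent is optimal up to a constant factor.

## 5 Results for non-uniform data

### 5.1 Warm-up: A lower bound on the density is not enough

DGG conjectured that uniformity could be replaced by a density bounded away from zero. If the density is at least $c/\mathrm{vol}(K)$, the fooling rate is clearly at least $c$ times the rate for uniform data.

The factor $c$ cannot be removed. Take $K=B_d$, and draw $X$ uniformly from $B_d$ with probability $c$ and uniformly from $\frac12B_d$ otherwise. Then $\mathrm{FR}(V;\varepsilon)\le c$ for all $\varepsilon\le1/2$, even when $V=\mathbb R^d$. What matters is how concentrated the density is.

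### 5.2 Main result for arbitrary densities

Let $X$ have any density $p$ on $K$. Let $p^*$ be its symmetric decreasing rearrangement, so that $\{p^*>t\}$ is the centered ball with the volume of $\{p>t\}$. Let $X^*$ have density $p^*$ and be independent of $a$. For the region $RB_d$ with data $X^*$, every $k$-dimensional subspace has fooling rate
$$
F^*(\varepsilon):=\mathbb P\big(\|X^*\|^2+2\varepsilon a\|X^*\|+\varepsilon^2>R^2\big).\tag{4}
$$

**Theorem 5.1.** *Let $V$ be a uniformly random $k$-dimensional subspace. For all $\varepsilon\ge0$ and $\eta\in(0,1)$,*
$$
\mathbb E_V[\mathrm{FR}(V;\varepsilon)]\ge F^*\big((1-\eta)\varepsilon\big)-9e^{-\eta^3d/832}.
$$
*The error term may be replaced by*

- *(A) $2e^{-\eta d/8}$, if $k\le\eta d/8$;*
- *(B) $9e^{-\eta^2k/104}$, if $k\ge2$.*

The pair $(RB_d,p^*)$ has fooling rate exactly $F^*(\varepsilon)$. So the theorem is sharp up to a factor $1-o(1)$ in the budget and an additive $o(1)$, uniformly in $K$, $p$ and $k$.

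### 5.3 Application to bounded densities

For $M>1$, set
$$
r_M:=RM^{-1/d},\qquad \varepsilon_M:=\sqrt{R^2-(1-k/d)\,r_M^2}-r_M\sqrt{k/d}.
$$

**Corollary 5.2 (Sharp threshold).** *Fix $\gamma\in(0,1)$. Let $d\to\infty$ and $M\to\infty$, with $k=k(d)$ arbitrary.*

*(A) Uniformly over all $K$ and all $p\le M/\mathrm{vol}(K)$, we have $\mathbb E_V[\mathrm{FR}(V;(1+\gamma)\varepsilon_M)]\to1$.*

*(B) For $K=RB_d$ and $X$ uniform on $r_MB_d$, we have $\sup_{\dim V=k}\mathrm{FR}(V;(1-\gamma)\varepsilon_M)\to0$.*

*If $\log M\le d$, then $\varepsilon_M\asymp R\min\big\{\frac{\log M}{\sqrt{kd}},\sqrt{\frac{\log M}{d}}\big\}$.*

In particular, a budget $o(R)$ suffices whenever $M=e^{o(d)}$. In the range $\log M\le d$, extra dimensions reduce the order of the budget exactly when $k\gg\log M$.

## 6 Concluding remarks

Among compact decision-regions of a given volume, the ball is the most resistant to random subspace attacks, up to a small error and for every subspace dimension. Our bounds concern the existence of perturbations within the subspace, and say nothing about the number of queries needed to find them. We do not know whether the term $2/(d+2)$ can be removed when $\varepsilon\ll R$, or whether the dependence on $\eta$ in Theorem 5.1 is optimal.

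# Appendix

## A Known results

We use the Brunn–Minkowski inequality in the following form. For nonempty compact sets $E$ and $L$, the volume radius of $E+L$ is at least the sum of their volume radii. We also use five other facts.

**Fact A.1** (Alexandrov, Brenier, McCann; see McCann, 1997, Section 4, and Villani, 2003, Chapters 2 and 4).

(i) A convex function $\varphi:\mathbb R^m\to\mathbb R$ has a second-order Taylor expansion almost everywhere, with positive semi-definite Hessian $\nabla^2\varphi$. For every Borel set $E$,
$$
\int_{\mathbb R^m}\mathbf 1_E(\nabla\varphi(y))\det\nabla^2\varphi(y)\,dy\le\mathrm{vol}_m(E).
$$

(ii) If $K\subset\mathbb R^d$ is compact with volume radius $R>0$, there is a convex $\psi:\mathbb R^d\to\mathbb R$ whose gradient sends the uniform law on $K$ to the uniform law on $RB_d$. It satisfies $\det\nabla^2\psi=1$ almost everywhere on $K$.

**Fact A.2** (Furstenberg and Tzkoni, 1971). If $H$ is positive definite and $V$ is a uniformly random $k$-dimensional subspace, then
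$$
\mathbb E_V(\det\nolimits_VH)^{-d/2}=(\det H)^{-k/2}.
$$
This is the equality case of inequality (1.11) in Dann et al. (2016), for the ellipsoid $\{x:x^\top Hx\le1\}$.

**Fact A.3** (Ball, 1997; Dasgupta and Gupta, 2003, Lemma 2.2). Let $\xi$ be a uniform unit vector in $\mathbb R^n$, let $\Pi$ be a fixed orthogonal projection of rank $m$, and let $t>0$. Each of the events
$$
\{\xi_1\ge t\},\qquad\{\|\Pi\xi\|\ge\sqrt{m/n}+t\},\qquad\{\|\Pi\xi\|\le\sqrt{m/n}-t\}
$$
has probability at most $e^{-nt^2/2}$.

**Fact A.4** (Christ, 1984, extending Rogers and Brascamp–Lieb–Luttinger; see Paouris and Pivovarov, 2017, Theorem 3.8). Let $G:(\mathbb R^d)^n\to[0,\infty)$. Suppose that, for every unit vector $e$ and all $y_1,\dots,y_n\perp e$, the function $t\mapsto G(y_1+t_1e,\dots,y_n+t_ne)$ is even and quasi-concave on $\mathbb R^n$. Then, for finitely many nonnegative integrable functions $f_i$ and real coefficients $c_{ij}$,
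$$
\int G(x)\prod_if_i\Big(\sum_jc_{ij}x_j\Big)dx\le\int G(x)\prod_if_i^*\Big(\sum_jc_{ij}x_j\Big)dx .
$$
The Riesz–Sobolev inequality is a special case.

**Fact A.5** (Eaton, 1989, Chapter 7). Let $Q$ be a uniformly random $N\times k$ matrix with orthonormal columns, where $k\le d$ and $d+k\le N$. Its top $d\times k$ block $A$ has density proportional to $\det(I-A^\top A)^{(N-d-k-1)/2}$ on $\{\|A\|_{op}<1\}$.

## B Proofs for uniform data

By scaling, we assume $R=1$ in this section.

### B.1 Proof of Lemma 3.2

For almost every $x\in K$, the matrix $H(x)$ is positive definite with determinant one. Fact A.2 and Markov's inequality give $\mathbb P_V(\det_VH(x)\le u)\le u^{d/2}$ for all $u>0$. Hence
$$
\mathbb E_V\big(1-\alpha^{-k}\det\nolimits_VH(x)\big)_+=\int_0^1\mathbb P_V\big(\det\nolimits_VH(x)\le\alpha^ku\big)\,du\le\alpha^{kd/2}\int_0^1u^{d/2}du=\frac{2\alpha^{kd/2}}{d+2}.
$$
Averaging over $x\in K$ proves the lemma. ∎

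### B.2 An auxiliary lemma

**Lemma B.1.** *For every $b>0$ there is a probability measure $\mu_b$ on $[b,\infty)$ such that*
$$
(1-b/r)_+^k=\int\big(1-(s/r)^k\big)_+\,d\mu_b(s)\qquad\text{for all }r>0 .
$$

*Proof.* Let $\mu_b$ have distribution function $(1-b/u)^{k-1}$ for $u\ge b$. For $k=1$, this is the point mass at $b$. By Fubini's theorem,
$$
\int(r^k-s^k)_+\,d\mu_b(s)=\int_0^rku^{k-1}\mu_b([0,u])\,du=\int_0^rk(u-b)^{k-1}\mathbf 1_{\{u\ge b\}}\,du=(r-b)_+^k .
$$
Divide by $r^k$. ∎

### B.3 Proof of Theorem 4.2

Fix $V$. We may assume $\varepsilon>0$, since $F_{d,k}(0)=0$. For $z\in V^\perp$, let $K_z=\{y\in V:y+z\in K\}$, and let $r(z)$ be its volume radius in $V$. Put $Z=\Pi_{V^\perp}X$ and $r=r(Z)$. Then $r>0$ almost surely, and conditionally on $Z=z$ the vector $\Pi_VX$ is uniform on $K_z$.

The corresponding radius for the ball is $r_*=(1-\|\Pi_{V^\perp}U\|^2)^{1/2}$. Conditionally on $\Pi_{V^\perp}U$, the vector $\Pi_VU$ is uniform on $r_*B_V$. Therefore, for all $s\ge0$,
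$$
1-F_{d,k}(s)=\mathbb E(1-s/r_*)_+^k,\qquad\mathbb P(\|\Pi_VU\|>s)=\mathbb E\big(1-(s/r_*)^k\big)_+ .\tag{5}
$$

*Step 1: Isoperimetry within a slice.* The points of $K_z$ that cannot be fooled form the compact set $E_z=\{y:y+\varepsilon B_V\subseteq K_z\}$. If $E_z$ is nonempty, then $E_z+\varepsilon B_V\subseteq K_z$, and Brunn–Minkowski bounds the volume radius of $E_z$ by $r(z)-\varepsilon$. Thus
$$
1-\mathrm{FR}(V;\varepsilon)\le\mathbb E(1-\varepsilon/r)_+^k .\tag{6}
$$

*Step 2: Comparing slices with those of the ball.* We claim that, for all $s>0$,
$$
\mathbb E\Big(1-\big(\tfrac{s}{\alpha r}\big)^k\Big)_+\le\mathbb E\Big(1-\big(\tfrac s{r_*}\big)^k\Big)_++\delta_\alpha(V).\tag{7}
$$
Set
$$
Y=\Pi_V\nabla\psi(X),\qquad w=\min\{1,\alpha^{-k}\det\nolimits_VH(X)\}.
$$
Then $Y$ has the law of $\Pi_VU$, and $\mathbb E(1-w)=\delta_\alpha(V)$.

The function $\varphi_z(y)=\psi(y+z)$ is convex on $V$. Wherever $\psi$ has a second-order expansion at $y+z$, restricting that expansion to $V$ gives
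$$
\nabla\varphi_z(y)=\Pi_V\nabla\psi(y+z),\qquad\det\nabla^2\varphi_z(y)=\det\nolimits_VH(y+z).
$$
By Fubini's theorem, for almost every $z$ this holds at almost every $y\in V$. Fact A.1(i), applied to $\varphi_z$ and the set $sB_V$, yields
$$
\mathbb E\big[w\mathbf 1_{\{\|Y\|\le s\}}\mid Z=z\big]\le\frac{\alpha^{-k}}{\omega_kr(z)^k}\int_{K_z}\mathbf 1_{sB_V}(\nabla\varphi_z)\det\nabla^2\varphi_z\,dy\le\Big(\frac s{\alpha r(z)}\Big)^k .
$$
The left side is also at most $1$. Consequently,
$$
\mathbb P(\|Y\|\le s)\le\mathbb E\big[w\mathbf 1_{\{\|Y\|\le s\}}\big]+\mathbb E(1-w)\le\mathbb E\min\Big\{1,\big(\tfrac s{\alpha r}\big)^k\Big\}+\delta_\alpha(V).
$$
Subtracting from $1$ and using the second identity in (5) gives (7).

*Step 3: Conclusion.* Integrate (7) against the probability measure $\mu_{\alpha\varepsilon}$. Lemma B.1, applied at the radii $\alpha r$ and $r_*$, gives
$$
\mathbb E(1-\varepsilon/r)_+^k\le\mathbb E(1-\alpha\varepsilon/r_*)_+^k+\delta_\alpha(V)=1-F_{d,k}(\alpha\varepsilon)+\delta_\alpha(V).
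$$
Together with (6), this proves (A). Part (B) follows from Lemma 3.2.

For (C), the same lemma gives $\mathbb E_V\delta_{1-\eta}(V)\le e^{-\eta kd/2}$. By Markov's inequality, $\delta_{1-\eta}(V)\le e^{-\eta kd/4}$ with probability at least $1-e^{-\eta kd/4}$. This event does not depend on $\varepsilon$, so (C) follows from (A). ∎

### B.4 Proof of Proposition 4.1

By (1), a point that cannot be fooled satisfies $\|U\|^2\le1-s^2$. This gives the second bound in (2).

The set $\{(x,s):s\ge0,\ x+sB_V\subseteq B_d\}$ is convex. By Brunn–Minkowski, $1-F_{d,k}$ is therefore log-concave on $[0,1)$. By (5), its value at $0$ is $1$ and its right derivative there is $-k\,\mathbb E[1/r_*]$. Since $\mathbb Er_*^2=(k+2)/(d+2)$, Jensen's inequality gives $\mathbb E[1/r_*]\ge\sqrt{(d+2)/(k+2)}$. This proves the first bound.

For $s=t/\sqrt{kd}$, the event in (1) reads
$$
\tfrac d2(1-\|U\|^2)<t\sqrt{d/k}\;a\|U\|+t^2/(2k).
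$$
Since $\|U\|^d$ is uniform on $[0,1]$, the left side converges in law to a standard exponential variable, and $\|U\|\to1$ in probability. The variable $\sqrt{d/k}\,a$ is independent of $U$. It converges in law to $\chi_k/\sqrt k$ for fixed $k$, and to $1$ if $k\to\infty$. This proves (3). ∎

### B.5 Proof of Proposition 4.4

Let $K$ be a centered ellipsoid with $k$ semi-axes of length $L=4\varepsilon$, spanning a subspace $V_0$, and $d-k$ semi-axes of length $b=L^{-k/(d-k)}$. Its volume radius is $1$.

Suppose $\|\Pi_V-\Pi_{V_0}\|_{op}\le b/L$. In the norm whose unit-ball is $K$, every $v\in\varepsilon B_V$ then has length at most $\varepsilon/L+(\varepsilon b/L)/b=1/2$. So no point of $K/2$ is fooled, and $1-\mathrm{FR}(V;\varepsilon)\ge2^{-d}$.

For $u\le1$, the Grassmannian is covered by $(C/u)^{k(d-k)}$ balls of radius $u$ in this metric, with $C\ge1$ an absolute constant (Szarek, 1982). All these balls have the same measure. Hence the event above has probability at least
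$$
\big(b/(CL)\big)^{k(d-k)}=C^{-k(d-k)}L^{-kd}.
$$
The claim follows with $c=1/(8C)$. ∎

## C Proofs for non-uniform data

We may assume $\varepsilon>0$. Write $\varepsilon'=(1-\eta)\varepsilon$, and let
$$
g(x):=\mathbb P_V(x+\varepsilon B_V\subseteq K),\qquad\text{so that}\qquad\mathbb Eg(X)=1-\mathbb E_V[\mathrm{FR}(V;\varepsilon)].
$$
The function $g$ vanishes outside $K$. Since $K$ is closed, Fatou's lemma shows that $g$ is upper semicontinuous.

### C.1 Proof of Theorem 5.1(A)

*Step 1: Rearrangement.* Let $A$ be uniform on $\{A\in\mathbb R^{d\times k}:\|A\|_{op}\le1\}$, independently of the data. Its column space $V$ is uniformly random, and $AB_k\subseteq B_V$.

The function $G(x,A)=\mathbf 1_{\{\|A\|_{op}\le1\}}$ of $x$ and the $k$ columns of $A$ satisfies the hypothesis of Fact A.4. Indeed, if the columns of $A'$ are orthogonal to $e$, then
$$
\|(A'+et^\top)u\|^2=\|A'u\|^2+(t^\top u)^2 .
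$$
So the set of $t$ for which $\|A'+et^\top\|_{op}\le1$ is symmetric and convex.

Let $(u_i)$ be a dense sequence in $B_k$. For every $m$, Fact A.4 applied to $p$ and $m$ copies of $\mathbf 1_K$ gives
$$
\mathbb Eg(X)\le\mathbb P(X+\varepsilon Au_i\in K\ \ \forall i\le m)\le\mathbb P(X^*+\varepsilon Au_i\in RB_d\ \ \forall i\le m).
$$
Letting $m\to\infty$, we obtain
$$
\mathbb Eg(X)\le\mathbb P(X^*+\varepsilon AB_k\subseteq RB_d).\tag{8}
$$

*Step 2: Computation on the ball.* Let $N=d+k+1$. By Fact A.5, we may realize $A$ as the top block of a uniformly random $N\times k$ matrix $Q$ with orthonormal columns.

Condition on $X^*$, and view $\theta=X^*/\|X^*\|$ as a vector of $\mathbb R^N$. Put $\tilde a=\|Q^\top\theta\|$ and $u=Q^\top\theta/\tilde a$. By invariance under the orthogonal maps fixing $\theta$,
$$
Qu=\tilde a\,\theta+\sqrt{1-\tilde a^2}\,\zeta,
$$
where $\zeta$ is a uniform unit vector of $\theta^\perp\subset\mathbb R^N$, independent of $\tilde a$. Let $b$ be the norm of the last $k+1$ coordinates of $\zeta$. Then $\theta^\top Au=\tilde a$ and $\|Au\|^2\ge1-b^2$.

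The variable $\tilde a$ has the law of the norm of the first $k$ coordinates of a uniform unit vector in $\mathbb R^N$. We may thus write $\tilde a=a\sqrt{1-b'^2}$, where $b'$ is the norm of the last $k+1$ coordinates of that vector. None of these laws depends on $X^*$.

Since $k+1\le2k\le\eta d/4$, Fact A.3 with $t=\sqrt\eta/2$ shows that $b,b'\le\sqrt\eta$ outside an event of probability at most $2e^{-\eta d/8}$. When both inequalities hold,
$$
\|X^*+\varepsilon Au\|^2\ge\|X^*\|^2+2\varepsilon'a\|X^*\|+\varepsilon'^2 .
$$
By (4) and (8), $\mathbb Eg(X)\le1-F^*(\varepsilon')+2e^{-\eta d/8}$. ∎

### C.2 Proof of Theorem 5.1(B)

Set
$$
\tau=\frac\eta6,\quad\beta=(1-\tau)\sqrt{\frac kd},\quad\sigma=\varepsilon\sqrt{1-\beta^2},\quad\lambda=(1-2\tau)\beta\varepsilon,\quad q=e^{-\tau^2\beta^2d/2}.
$$
Since $\tau<1/6$, we have $q\le e^{-\eta^2k/104}$. By Fact A.3, each of the events $\{a<\beta\}$ and $\{a>(1+\tau)\sqrt{k/d}\}$ has probability at most $q$.

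Let $W$ be uniform on $\sigma B_d$, independently of everything else, and put $h(y)=\mathbb P(y+W\in K)$. For a unit vector $\theta$, define the event
$$
\mathcal G_\theta=\big\{|\theta^\top W|\le\tau\beta\sigma,\ \ \|W\|^2\ge(1-\tau)\sigma^2\big\}.
$$
By Fact A.3, its complement has probability at most $2q+(1-\tau)^{d/2}\le3q$. Since $1-\tau-\tau^2\ge(1-\tau)^2$, on $\mathcal G_\theta$ we have
$$
|\theta^\top W|\le\tau\beta\varepsilon,\qquad(1-\tau)\sigma\le\|\Pi_{\theta^\perp}W\|\le\sigma .\tag{9}
$$

*Step 1: From subspaces to the whole space.* We claim that
$$
h(x+t\theta)\ge g(x)-4q\qquad\text{for all }x,\text{ all unit vectors }\theta,\text{ and }0\le t\le\lambda .\tag{10}
$$
Let $Y=t\theta+W$. On $\mathcal G_\theta$, (9) gives $|\theta^\top Y|\le(1-\tau)\beta\varepsilon$. Hence
$$
\|Y\|^2\le\beta^2\varepsilon^2+\sigma^2=\varepsilon^2,\qquad\frac{|\theta^\top Y|}{\|\Pi_{\theta^\perp}Y\|}\le\frac\beta{\sqrt{1-\beta^2}} .
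$$
The second inequality says that $|\theta^\top Y|\le\beta\|Y\|$.

Suppose also that $\|\Pi_V\theta\|\ge\beta$. As $k\ge2$, the spheres of $V$ are connected, so some $v\in V$ satisfies $\|v\|=\|Y\|\le\varepsilon$ and $\theta^\top v=\theta^\top Y$.

Let $O$ be uniform on the group of orthogonal maps fixing $\theta$. The vectors $v$ and $Y$ lie in the same orbit of this group. Therefore
$$
\mathbb P_O(x+OY\in K)=\mathbb P_O(x+Ov\in K)\ge\mathbb P_O(x+\varepsilon B_{OV}\subseteq K).
$$
The inequality between the outer terms holds outside a set of pairs $(W,V)$ of probability at most $4q$. The laws of $Y$ and $V$ are invariant under the group, so taking expectations gives (10).

*Step 2: Isoperimetry.* For $t>0$, let $L_t=\{g\ge t+4q\}$. This set is compact; call its volume radius $\rho_t$. By (10), $L_t+\lambda B_d\subseteq\{h\ge t\}$.

Let $E$ be a measurable set of finite volume radius $\rho>0$, and put $m=\omega_d(\rho+\lambda)^d$. If $L_t$ is nonempty, Brunn–Minkowski gives
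$$
\frac{\mathrm{vol}(E\cap L_t)}{\mathrm{vol}(E)}\le\min\Big\{1,\frac{\rho_t}\rho\Big\}^d\le\min\Big\{1,\frac{\rho_t+\lambda}{\rho+\lambda}\Big\}^d\le\frac{\min\{m,\mathrm{vol}\{h\ge t\}\}}m .
$$
If $L_t$ is empty, the inequality between the outer terms is trivial.

Choose a set $D$ of volume $m$ with $\{h>t_0\}\subseteq D\subseteq\{h\ge t_0\}$ for some $t_0\ge0$. Integrating over $t>0$ and then applying the Riesz–Sobolev inequality, we get
$$
\frac1{\mathrm{vol}(E)}\int_E(g-4q)_+\le\frac1m\int_Dh\le\mathbb P\big(\|(\rho+\lambda)U+W\|\le R\big).\tag{11}
$$
The law of $X$ is the mixture of the uniform laws on the sets $\{p>s\}$, with weights $\mathrm{vol}\{p>s\}\,ds$. The law of $X^*$ is the same mixture of the uniform laws on the rearranged balls. So we may write $X^*=\varrho U$, where the random radius $\varrho$ is independent of $U$. Averaging (11) over this mixture gives
$$
\mathbb Eg(X)\le4q+\mathbb P(\|X^*+S\|\le R),\qquad S:=\lambda U+W.\tag{12}
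$$

*Step 3: Computation on the ball.* Let $\theta=U/\|U\|=X^*/\|X^*\|$. Outside an event of probability at most $5q$, the event $\mathcal G_\theta$ holds, $\|U\|\ge1-\tau$, and $a\le(1+\tau)\sqrt{k/d}$. In that case (9) gives
$$
\theta^\top S\ge(1-\tau)\lambda-\tau\beta\varepsilon\ge(1-4\tau)\beta\varepsilon\ge\varepsilon'a,
$$
where the last step uses $(1-4\tau)(1-\tau)\ge(1-6\tau)(1+\tau)$. It also gives
$$
\|S\|^2\ge(1-4\tau)^2\beta^2\varepsilon^2+(1-\tau)^2\sigma^2\ge\varepsilon'^2 .
$$
Thus $\|X^*+S\|^2\ge\|X^*\|^2+2\varepsilon'a\|X^*\|+\varepsilon'^2$. By (4) and (12), $\mathbb Eg(X)\le1-F^*(\varepsilon')+9q$, which proves (B).

*The bound for all $k$.* If $k\le\eta d/8$, use (A). If $k>\eta d/8$ and $k\ge2$, use (B) together with $\eta^2k/104\ge\eta^3d/832$. In the remaining case $\eta d<8$, so the stated error exceeds $1$ and there is nothing to prove. ∎

### C.3 Proof of Corollary 5.2

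First let $K=RB_d$ and $X=r_MU$, and fix $V$. The point $X$ is fooled exactly when $\varepsilon>T(\Delta,b)$, where
$$
T(\Delta,b)=\sqrt{\Delta+b^2}-b,\qquad\Delta=R^2-\|X\|^2,\qquad b=\|\Pi_VX\| .
$$
Put $\Delta_0=R^2-r_M^2$ and $b_0=r_M\sqrt{k/d}$, so that $\varepsilon_M=T(\Delta_0,b_0)$. We have
$$
\Delta_0=r_M^2(M^{2/d}-1)\ge 2r_M^2\log(M)/d .
$$
Also $1-\|U\|=O_{\mathbb P}(1/d)$ and, by Fact A.3, $|a-\sqrt{k/d}|=O_{\mathbb P}(d^{-1/2})$. Hence $\Delta-\Delta_0=O_{\mathbb P}(r_M^2/d)$ and $b-b_0=O_{\mathbb P}(r_M/\sqrt d)$. Since $M\to\infty$, it follows that $\Delta/\Delta_0\to1$ and $(b-b_0)/\sqrt{\Delta_0}\to0$ in probability.

Differentiation gives $|\partial_b\log T|\le\Delta^{-1/2}$ and $|\Delta\,\partial_\Delta\log T|\le1$. Therefore
$$
T(\Delta,b)/\varepsilon_M\to1\quad\text{in probability}.\tag{13}
$$
All subspaces have the same fooling rate in this example, so (13) proves (B).

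Now let $K$ be arbitrary and $p\le M/\mathrm{vol}(K)$. Then $\mathbb P(\|X^*\|\le s)\le(s/r_M)^d$, so $\|X^*\|$ stochastically dominates $r_M\|U\|$. The event in (4) is increasing in $\|X^*\|$, so $F^*$ is at least the fooling rate of the example above. Fix $\eta\in(0,1)$ with $(1-\eta)(1+\gamma)>1$. Theorem 5.1 and (13) then give (A).

Finally,
$$
\varepsilon_M=\frac{\Delta_0}{\sqrt{\Delta_0+b_0^2}+b_0}\asymp\min\{\Delta_0/b_0,\sqrt{\Delta_0}\}.
$$
If $\log M\le d$, then $r_M\asymp R$ and $\Delta_0\asymp R^2\log(M)/d$, which gives the stated order. ∎
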